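# Listing maximal quasi-cliques in sparse graphs: Turán densities and quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** A γ-quasi-clique is a vertex set that induces edge density at least γ. We study the time needed to list the inclusion-maximal γ-quasi-cliques of a graph, for fixed rational γ ∈ (0,1), in terms of N, the number of vertices plus the number of solutions. For every such γ, time polynomial in N is impossible on general graphs unless P = NP. On graphs whose edge density is at most a constant smaller than γ, the answer depends on the arithmetic of γ. If γ ∈ {1/2, 2/3, 3/4, …}, the problem remains NP-hard. For every other γ it can be solved in time exp((log N)^{4+o(1)}), while time exp((log N)^{2−ε}) is impossible under the randomized Exponential Time Hypothesis. For γ ∈ {1/3, 1/4, 1/5, …}, the optimal exponent under this hypothesis is exactly 3.

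**Keywords** Quasi-clique · Clique relaxation · Enumeration · Output-sensitive complexity · Positive discrepancy · Exponential Time Hypothesis

## 1 Introduction

Consider a simple graph $G=(V,E)$ with $n$ vertices, and write $e(S)$ for the number of edges inside $S\subseteq V$. The set $S$ is a *γ-quasi-clique* if $e(S)\ge\gamma\binom{|S|}{2}$. It is *maximal* if no proper superset is a γ-quasi-clique. We denote the largest size of a γ-quasi-clique by $\omega_\gamma(G)$ and the number of maximal ones by $\nu_\gamma(G)$, and we put $N=n+\nu_\gamma(G)$. Throughout, $\gamma\in(0,1)$ is a fixed rational number. We call it a *Turán density* if $\gamma=1-1/r$ for an integer $r\ge2$.

Computing $\omega_\gamma(G)$ is NP-hard [18]. Veremyev, Prokopyev, Butenko and Pasiliao [25] nevertheless solved large sparse instances with mixed integer programs. They closed by proposing the development of effective methods that produce all, or almost all, maximal γ-quasi-cliques. Since the output may be exponentially long, the natural measure for such a method is its running time as a function of $N$.

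Maximal cliques can be listed with polynomial delay [23], and Uno [24] proved the same for the family of *all* γ-quasi-cliques. That family can be exponentially larger than the family of maximal ones. Rahman et al. [19] developed a practical algorithm for maximal γ-quasi-cliques in sparse graphs, and experiments in [2] show that its output can far exceed the number of maximal cliques. For the different, degree-based notion of a quasi-clique, testing maximality is NP-hard [21]. We know of no earlier classification of the edge-based problem in terms of $N$.

The contribution of this paper is the following theorem. The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT with $v$ variables in time $O(2^{cv})$.

**Theorem 1** *Fix a rational $\gamma\in(0,1)$ and consider the problem of listing all maximal γ-quasi-cliques.*

(i) *If γ is a Turán density, the problem cannot be solved in time $N^{O(1)}$ unless P = NP, even on graphs with $|E|\le|V|$. Time $\exp((\log N)^{O(1)})$ would give quasi-polynomial algorithms for all of NP.*

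(ii) *If γ is not a Turán density and $\gamma'<\gamma$ is fixed, the problem can be solved on graphs of edge density at most $\gamma'$ in time $\exp((\log N)^{4+o(1)})$. If $\gamma<1/2$, time $\exp((\log N)^{3+o(1)})$ suffices.*

(iii) *Assume rETH and let $\varepsilon>0$. Even on graphs with $|E|\le|V|$, the problem cannot be solved in time $\exp(O((\log N)^{2-\varepsilon}))$. If $\gamma=1/r$ for an integer $r\ge3$, it cannot be solved in time $\exp(O((\log N)^{3-\varepsilon}))$.*

(iv) *On unrestricted graphs, both hardness conclusions of* (i) *hold for every γ.*

*Parts* (i) *and* (iii) *also hold for algorithms that need only list at least half of the maximal γ-quasi-cliques, and no other sets.*

The sparsity condition in [25, Corollary 1] implies density at most $\gamma/4$, so it falls within (ii). Of the values tested in [25], the densities 0.5, 0.8 and 0.9 are NP-hard for listing. The densities 0.3, 0.4, 0.6 and 0.7 admit quasi-polynomial time on sparse graphs, and for 0.1 and 0.2 the optimal exponent under rETH is 3.

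The algorithm behind (ii) is a plain exhaustive enumeration. It works because, away from the Turán densities, one large quasi-clique in a sparse graph forces many maximal ones (Sect. 2). This step rests on the theory of positive discrepancy [14,15,20]. Most of our work goes into the lower bounds (Sects. 3 and 4). They follow the scheme of Lawler, Lenstra and Rinnooy Kan [16], in which an instance has few obvious solutions and it is hard to decide whether there are others.

Implicit constants may depend on γ, γ′ and other quantities declared constant. We write $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. "With high probability" means with probability $1-o(1)$.

## 2 The number of maximal quasi-cliques

### 2.1 Padding

Say that $S$ *carries* the integer $p\ge0$ if $e(S)\ge\gamma\binom{|S|+p}{2}$. Such a set remains a γ-quasi-clique when any $p$ vertices are added to it. Define the *excess* of a nonempty set by
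$$\sigma(S)=\frac{2e(S)-\gamma|S|^2}{|S|}=\frac{x^\top(A-\gamma J)x}{|S|},$$
where $A$ is the adjacency matrix and $x$ is the indicator of $S$. Then
$$S\text{ carries }p\iff \sigma(S)\ge\gamma(2p-1)+\frac{\gamma p(p-1)}{|S|}.\tag{1}$$

**Lemma 1** *If $\sigma(S)\ge3p$ for some set $S$ and positive integer $p$, then $\nu_\gamma(G)\ge(n/\omega_\gamma(G))^p$.*

*Proof* We have $p\le\sigma(S)\le|S|$, so $S$ carries $p$ by (1). Hence every $p$-subset of $V$ lies in a maximal γ-quasi-clique. This gives $\binom np\le\nu_\gamma(G)\binom{\omega_\gamma(G)}p$. □

For a graph $H$ on $k$ vertices, let $H^+$ be $H$ together with $k^2$ new isolated vertices. The graph $H^+$ has fewer edges than vertices.

**Lemma 2** *Let $k$ be large, and suppose that $V(H)$ carries $p\ge1$.*

(a) *If no subset of $V(H)$ carries $p+1$, then $\nu_\gamma(H^+)=\binom{k^2}{p}$.*

(b) *Otherwise $\nu_\gamma(H^+)\ge3\binom{k^2}{p}$.*

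*Proof* Let $p^*$ be the largest number of new vertices in a γ-quasi-clique of $H^+$. Counting edges gives $p^*=O(k)$, so $p^*\le k^2/4$. In case (a) we have $p^*=p$, and the maximal sets are exactly the unions of $V(H)$ with $p$ new vertices.

In case (b) we have $p^*\ge p+1$. By symmetry, every set of $p^*$ new vertices is the new part of some maximal γ-quasi-clique. Thus $\nu_\gamma(H^+)\ge\binom{k^2}{p+1}\ge3\binom{k^2}p$. □

*Remark 1* Suppose an algorithm lists at least half of the maximal sets, and no other sets, in time $T(N)$. Run it on $H^+$ for $T(N_0)$ steps, where $N_0=k+k^2+\binom{k^2}p$. Case (a) holds exactly when it stops having listed at most $\binom{k^2}p$ distinct sets. Note that $\log N_0=O(p\log k)$.

### 2.2 Sets of large excess

The next lemma is a statement about positive discrepancy, and we claim no novelty for it. Semidefinite relaxations and entrywise products were applied to this subject by Räty, Sudakov and Tomon [20], and Janzer, Tomon and Yip [14] derived sharp discrepancy bounds from eigenvalue bounds. We deduce the form we need from two known results.

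* Charikar and Wirth [7]: if $B$ is a symmetric $k\times k$ matrix with zero diagonal, then
$$\max\{\langle B,X\rangle: X\succeq0,\ X_{ii}=1\}\le O(\log k)\max_{y\in\{\pm1\}^k}y^\top By.$$
* Jin, Milojević, Tomon and Zhang [15, Theorem 1.4]: fix $\alpha\in(0,1/4)$. A graph on $u$ vertices with least eigenvalue at least $-u^\alpha$ can be made a disjoint union of cliques by changing $o(u^2)$ adjacencies.

Put $\theta=1/3$ if $\gamma<1/2$, and $\theta=1/4$ otherwise.

**Lemma 3** *If γ is not a Turán density, every γ-quasi-clique of size $k$ has a subset of excess at least $k^{\theta-o(1)}$.*

*Proof* Let $A$ be the adjacency matrix of the quasi-clique, let $B=A-\gamma J$, and let $R$ be the maximum of 1 and the excesses of its subsets. Write $y\in\{\pm1\}^k$ as $x_+-x_-$ with complementary indicators $x_\pm$. Then
$$y^\top By=2x_+^\top Bx_++2x_-^\top Bx_--\mathbf 1^\top B\mathbf 1\le2Rk+\gamma k.$$
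Apply [7] to $B+\gamma I$. By semidefinite duality, there is a diagonal matrix $D\succeq B+\gamma I$ of trace $O(Rk\log k)$. Its entries are nonnegative.

Delete the $\lceil k/\log k\rceil$ vertices with the largest entries of $D$. The remaining graph has $u=(1-o(1))k$ vertices and density $\rho\ge\gamma-o(1)$. Its adjacency matrix $A'$ satisfies
$$\lambda I-A'+\gamma(J-I)\succeq0,\qquad\lambda=O(R\log^2k).\tag{2}$$

Suppose $\gamma<1/2$. By the Schur product theorem, the cubes of the entries in (2) have a nonnegative sum:
$$u\lambda^3+u(u-1)\big[(1-\rho)\gamma^3-\rho(1-\gamma)^3\big]\ge0.$$
The bracket is at most $-\gamma(1-\gamma)(1-2\gamma)+o(1)$. Hence $\lambda=\Omega(k^{1/3})$, as required.

In the remaining case, suppose that $R\le k^{1/4-\varepsilon}$ along a sequence with $k\to\infty$, and put $c=1-\gamma$. By (2), $J-A'\succeq cJ-\lambda I$. The complement graph therefore has least eigenvalue at least $-\lambda-1$. By [15], it is within $o(u^2)$ changes of a disjoint union of cliques, of sizes $a_iu$ with $\sum a_i=1$.

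Test the last matrix inequality on vectors that equal $x_i\in[-2,2]$ on the $i$th clique. Uniformly in $x$,
$$Q(x):=c\Big(\sum a_ix_i\Big)^2-\sum a_i^2x_i^2\le o(1).$$
The density bound gives $Q(\mathbf 1)\ge-o(1)$. For fixed $\tau\in(0,1)$, the choice $x_i=1+\tau\,\mathrm{sign}(c-a_i)$ yields
$$2\tau\sum a_i|c-a_i|-\tau^2\le o(1).$$
Since τ is arbitrary, $\sum a_i|c-a_i|=o(1)$. So all but $o(1)$ of the total mass 1 lies in a bounded number of parts, each of mass $c+o(1)$. It follows that $1/c$ is an integer, a contradiction. □

Lemmas 1 and 3 give the following bound.

**Theorem 2** *If γ is not a Turán density and $\omega=\omega_\gamma(G)$ tends to infinity, then*
$$\log\nu_\gamma(G)\ge\omega^{\theta-o(1)}\log(n/\omega).$$

### 2.3 The algorithm

*Proof of Theorem 1(ii)* We have $\gamma\binom\omega2\le\gamma'\binom n2$, so $n/\omega$ is bounded away from 1 for large $n$. Theorem 2 gives $\omega\le(\log N)^{1/\theta+o(1)}$.

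Every γ-quasi-clique is a subset of a maximal one, so there are at most $2^\omega N$ of them. List them all with Uno's algorithm [24], and discard the non-maximal ones by pairwise comparison. This takes time $(2^\omega N)^{O(1)}$. □

## 3 NP-hardness

### 3.1 An auxiliary problem

**Lemma 4** *Fix a positive integer $g$. Given a graph Γ with $a$ vertices and at least $15a/8$ edges, an integer $\kappa\le a$, and a rational $\vartheta\in(0,1/2]$, it is NP-hard to distinguish the following cases.*

* *YES: some κ vertices span at least $(2-\vartheta)\kappa+g$ edges.*
* *NO: every set $X$ spans at most $\psi_1(|X|)$ edges, where $\psi_1(j)=2j-\vartheta\min(j,\kappa)$.*

*One may assume that κ exceeds any prescribed constant.*

*Proof* Let $c=g^2+6g+4$. It is NP-hard to distinguish graphs with a clique of a given size $t$ from graphs with clique number at most $t/c$ [3]. We may assume that $t$ is large, since bounded $t$ can be handled by exhaustive search. After repeatedly deleting vertices of small degree, we may also assume that the minimum degree is at least $t-1$.

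Obtain Γ by subdividing each edge once. Put $\kappa=t+\binom t2$ and $\vartheta=2(t+g)/\kappa$. The conditions on the input hold for large $t$. A subdivided $t$-clique has κ vertices and $2\kappa-2t=(2-\vartheta)\kappa+2g$ edges.

Now suppose that the clique number is at most $t/c$. Let $X$ contain $v$ original vertices, $m_2$ subdividing vertices with both neighbors in $X$, and $m_1$ other subdividing vertices. With $z=2v+m_1$, we have $e(X)\le2|X|-z$. This suffices if $z\ge\vartheta\kappa$.

Otherwise, Turán's theorem gives $m_2\le(1-c/t)v^2/2$. Hence
$$|X|\le\varphi(z):=z+(1-c/t)z^2/8.$$
Our choice of $c$ ensures that
$$\varphi(\vartheta\kappa)\le2(t+g)+\tfrac12(t+g)^2-\tfrac12ct\le\tfrac12t^2\le\kappa.$$
Since φ is convex and $\varphi(0)=0$, we get $|X|\le z/\vartheta$. Thus $e(X)\le(2-\vartheta)|X|\le\psi_1(|X|)$. □

### 3.2 Turán densities

*Proof of Theorem 1(i)* Let $\gamma=1-1/r$. Choose $\eta\in\{0,1/2\}$ so that $(r-1)/2+\eta$ is an integer. Since $r-1$ is invertible modulo $r$, there are constant integers $P\ge5$ and $h\ge0$ with
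$$(r-1)(P-\tfrac12)=rh+3+\eta.$$
Put $c=\gamma(P-\frac12)$ and $b=\gamma\binom P2$. Then $rc=rh+3+\eta$ and $b\ge5$. Take an instance from Lemma 4 with $g\ge4+crh+b$, and put $\vartheta'=\vartheta+\eta\le1$.

Start with a complete $r$-partite graph in which each part has $h$ *hubs* and $a$ *ordinary* vertices. Form $H$ by adding the following edges inside the parts.

* In every part, join each hub to each ordinary vertex.
* Place Γ on the ordinary vertices of part 1.
* Place the path $1,2,\dots,a$ on the ordinary vertices of part 2. Add the chord $\{i-2,i\}$ whenever $3\le i\le\kappa$ and $\lfloor\vartheta'i\rfloor>\lfloor\vartheta'(i-1)\rfloor$.

There are between $\vartheta'\kappa-3$ and $\vartheta'\kappa$ chords. Consider $j$ ordinary vertices of part 2 that form $t$ maximal intervals. They span $j-t$ path edges. Counting chords by their larger endpoints shows that they span at most $\vartheta'j+t$ chords. So they span at most $\psi_2(j):=j+\vartheta'\min(j,\kappa)$ edges.

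Let $S$ have $s_i$ vertices in part $i$, a total of $s$ vertices, and $e'(S)$ edges inside the parts. Direct expansion gives
$$e(S)-\gamma\binom{s+P}2=e'(S)-cs-b-\frac12\sum_i(s_i-s/r)^2.\tag{3}$$

On the nonnegative reals, $\psi_1$ and $\psi_2$ are nondecreasing and 2-Lipschitz, and $\psi_1(j)+\psi_2(j)\le(3+\eta)j$. In the NO case, therefore,
$$e'(S)\le hs+\psi_1(s_1)+\psi_2(s_2)\le cs+2|s_1-s/r|+2|s_2-s/r|.$$
As $2z-z^2/2\le2$, expression (3) is at most $4-b<0$. So no set carries $P$.

In the YES case, take all hubs, the dense κ-set in part 1, and the first κ ordinary vertices of every other part. All $s_i$ equal $\kappa+h$, and $e'(S)\ge rc\kappa+g-4$. Then (3) is at least $g-4-crh-b\ge0$, so this set carries $P$.

In both cases $V(H)$ carries $P-1$. Indeed, put $k=r(a+h)$. We have $e'(V(H))\ge rha+15a/8+a-1$, so (3) gives
$$e(V(H))-\gamma\binom{k+P-1}2\ge e'(V(H))-ck-b+\gamma k\ge(r-1-\eta-\tfrac18)a-O(1)>0.$$
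Apply Remark 1 with the constant $p=P-1$. Then $N_0$ is polynomial in $a$, and both conclusions follow. □

### 3.3 Unrestricted graphs

*Proof of Theorem 1(iv)* Take an instance from Lemma 4 with $g>1+9/(2\gamma)$. Put
$$w=a^3,\qquad h=\lfloor\gamma(w+\kappa)\rfloor,\qquad m=\Big\lceil\gamma\binom{w+\kappa}2-h\kappa-\psi_1(\kappa)-g\Big\rceil.$$
Write $m=\binom t2+m'$ with $0\le m'<t$. Then $t=(\sqrt\gamma+o(1))w$, so $h<t$ and $w-t=\Omega(w)$.

Let $G$ consist of a clique $K$ of size $t$, a set $Z$ of $w-t$ vertices spanning $m'$ edges with bounded maximum degree, and a copy of Γ. Join each vertex of Γ to $h$ vertices of $K$.

Write $F(S)=e(S)-\gamma\binom{|S|}2$. For a set $X$ of $j$ vertices of Γ,
$$F(K\cup Z\cup X)=\alpha+e(X)-\psi_1(\kappa)-g+\beta(j-\kappa)-\frac\gamma2(j-\kappa)^2,\tag{4}$$
where $\alpha\in[0,1)$ is the rounding error in $m$, and $\beta=h-\gamma(w+\kappa-\frac12)\in[-1,1]$. In the YES case, (4) shows that some γ-quasi-clique contains $Z$.

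In the NO case, (4) is at most $1-g+3|j-\kappa|-\gamma(j-\kappa)^2/2<0$. For $K'\subseteq K$ of size $t'$, we have
$$F(K'\cup Z\cup X)\le\binom{t'}2+m'+hj+e(X)-\gamma\binom{t'+|Z|+j}2.$$
The right side is convex in $t'$. It is negative at $t'=t$, and at $t'=0$ it equals $O(wa)-\Omega(w^2)<0$. So no γ-quasi-clique contains $Z$.

By (4), $F(V)\ge-O(a^2)$. Deleting a vertex of $Z$ increases $F$ by $\gamma(n-1)-O(1)$. Hence, in the NO case, the maximal γ-quasi-cliques are exactly the sets $V\setminus\{v\}$ with $v\in Z$, and $N\le2n$.

Run a listing algorithm for the time allowed by $N=2n$. The instance is a NO instance exactly when the algorithm stops and no listed set contains $Z$. □

## 4 Quasi-polynomial lower bounds

For other densities, Lemma 3 prevents $p$ from being constant. We instead encode a problem with $\ell$ variables in a graph with $p\le\ell^{1/2+o(1)}$, or with $p\le\ell^{1/3+o(1)}$ when $\gamma=1/r$.

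We use a standard consequence of the sparsification lemma [13], quasi-linear PCPs [8] and the linear-size reductions of [17]. There are constants Δ and $g>0$ such that, under rETH, the following problem has no bounded-error algorithm with running time $\exp(O(a^{1-c}))$ for any $c>0$.

*Gap cut.* The input is a graph Γ on $a$ vertices, with all degrees between 1 and Δ, and a number χ between $|E(\Gamma)|/2$ and $|E(\Gamma)|$. Decide whether the maximum cut is at least $(1+g)\chi$ (YES) or at most χ (NO).

### 4.1 A weighted construction

We will convert Γ into a *gap matrix*. This is a symmetric $\ell\times\ell$ matrix $C$ with zero diagonal, given with numbers $0\le\beta\le d$ such that $\|C\|\le d$. For a constant $g_0\in(0,1]$ it must satisfy the following.

* NO: $y^\top Cy\le\beta\ell$ for all $y\in[-1,1]^\ell$.
* YES: $y^\top Cy\ge(\beta+g_0d)\ell$ for some $y\in\{\pm1\}^\ell$.

Given a positive integer $w$, put $k=6\ell w$ and $L=dw$. Divide $k$ positions into two *anchors*, each of size $2\ell w$, and $2\ell$ *cells* $(i,\pm)$, each of size $w$. For $x\in\mathbb R^k$ define the following linear forms:

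* μ is the mean of $x$;
* $\alpha_1,\alpha_2$ are its means on the anchors, and $b$ is its mean on the union of the cells;
* $y_i$ is its mean on $(i,+)$ minus its mean on $(i,-)$;
* $u=\alpha_1-\alpha_2$ and $v=b-(\alpha_1+\alpha_2)/2$.

Put $\delta=\beta+3d+g_0d/2$, and define a symmetric matrix $W$ by
$$x^\top Wx=w^2\Big[y^\top Cy+3d\ell(u^2-2v^2)+4\delta\ell\mu^2\Big].$$
The entries of $W$ between cells $(i,\pm)$ and $(j,\pm)$ are $\pm C_{ij}+O(L/k)$. All other entries are $O(L/k)$. Since $\|y\|^2\le2\|x\|^2/w$, we also have $\|W\|=O(L)$.

For a symmetric matrix $Y$ and $x\in\{0,1\}^k$, put
$$\Phi_Y(x)=x^\top Yx-\mu\,\mathbf 1^\top Y\mathbf 1,\qquad\zeta=4\mu(1-\mu).$$

**Lemma 5** *In the NO case, $\Phi_W(x)\le-g_0Lk\zeta/12$ for all $x\in\{0,1\}^k$. In the YES case, some $x^*\in\{0,1\}^k$ of mean $1/2$ has $\Phi_W(x^*)\ge g_0Lk/12$.*

*Proof* We have $w^2\ell d=Lk/6$ and
$$\Phi_W(x)=w^2\ell\Big[y^\top Cy/\ell+3d(u^2-2v^2)-\delta\zeta\Big].\tag{5}$$
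In the YES case, take the first anchor and the cells selected by a good sign vector. Then $u=\zeta=1$ and $v=0$, and the claim follows.

For the NO case we first show that
$$u^2-2v^2\le\zeta^2.\tag{6}$$
Put $t=(\alpha_1+\alpha_2)/2$, so that $\mu=(2t+b)/3=t+v/3$. Replacing $x$ by $\mathbf 1-x$ preserves both sides of (6), so assume $t\le1/2$. Note that $|u|\le2t$.

If $t\le3/10$, then both μ and $1-\mu$ are at least $2t/3$. Hence $\zeta\ge\frac{8t}3(1-\frac{2t}3)\ge2t$, which gives (6). Otherwise $z=\frac12-t\le\frac15$, and
$$\zeta^2\ge1-8(v/3-z)^2\ge1-16z^2-2v^2\ge(1-2z)^2-2v^2\ge u^2-2v^2.$$

Next,
$$\|y\|^2\le\sum_i|y_i|\le2\ell\min(b,1-b)\le6\ell\min(\mu,1-\mu)\le3\ell\zeta.$$
Therefore $y^\top Cy/\ell\le\min(\beta,3d\zeta)\le\zeta\beta+(1-\zeta)3d\zeta$. Together with (6), this bounds the bracket in (5) by $(\beta+3d-\delta)\zeta=-g_0d\zeta/2$. □

**Lemma 6** *Let $H$ be a graph on the $k$ positions whose adjacency matrix satisfies*
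$$A-\gamma J=\lambda I-M+W+\Xi,$$
*where $\lambda\ge0$, $M\succeq0$ and $M\mathbf 1=0$. Assume that, as $k\to\infty$,*
$$L\to\infty,\qquad(\lambda+L)^2=o(Lk),\qquad\|\Xi\|+\|\Xi\mathbf 1\|_\infty=o(L).$$
*Let $p$ be the largest integer carried by $V(H)$. For large $k$ we have $1\le p=O(\lambda+L)$, and the following hold.*

(a) *In the NO case, no set carries $p+1$.*

(b) *In the YES case, suppose that $x\in\{0,1\}^k$ differs from $x^*$ in $o(k)$ coordinates and $x^\top Mx=o(Lk)$. Then the support of $x$ carries $p+1$.*

*Proof* We have $\sigma(V(H))=\lambda+\frac23\delta w+o(L)=\lambda+\Theta(L)$, so (1) gives the bounds on $p$. For a nonempty set $S$ with indicator $x$,
$$|S|\big(\sigma(S)-\sigma(V(H))\big)=\Phi_W(x)+\Phi_\Xi(x)-x^\top Mx.\tag{7}$$
Let $\eta=\|\Xi\|+\|\Xi\mathbf 1\|_\infty$. Directly, $|\Phi_\Xi(x)|\le2\eta|S|$. With $\bar x=\mathbf 1-x$, we also have
$$|\Phi_\Xi(x)|=\big|(1-\mu)\mathbf 1^\top\Xi\mathbf 1-2\bar x^\top\Xi\mathbf 1+\bar x^\top\Xi\bar x\big|\le4\eta(k-|S|).$$
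Thus $|\Phi_\Xi(x)|\le2\eta k\zeta$.

In case (a), Lemma 5 and (7) give $\sigma(S)\le\sigma(V(H))$. If $S$ carried $p+1$, then so would $V(H)$, by (1). The empty set does not carry $p+1\ge2$ either.

In case (b), the bound $\|W\|=O(L)$ gives $\Phi_W(x)=\Phi_W(x^*)+o(Lk)$. By (7) and (1),
$$\sigma(S)\ge\sigma(V(H))+\Omega(L)\ge\gamma(2p-1)+\Omega(L).$$
Since $|S|=(\frac12+o(1))k$, we have $2\gamma+\gamma p(p+1)/|S|=o(L)$. So $S$ carries $p+1$. □

### 4.2 Exponent 2 for every density

We spread the sparse instance over a dense matrix by embedding Euclidean space into $\ell_1$. Such embeddings were used for hardness of matrix norms in [5], and random graphs were used to make hard instances dense in [1].

*Proof of the first assertion of Theorem 1(iii)* Let Γ have $m=\Theta(a)$ edges, and let $Q$ be its signed $m\times a$ incidence matrix. Then $\|Q\|=O(1)$. For a sign vector $y$, the number $\|Qy\|^2$ is four times the size of its cut.

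Fix a small $\eta>0$. Let $\mathcal G$ be a $t\times m$ matrix of independent standard Gaussians, where $t$ is a sufficiently large constant multiple of $m$. By the Gaussian form of Dvoretzky's theorem for $\ell_1$ [10], with high probability
$$(1-\eta)\sqrt{2/\pi}\,t\|z\|\le\|\mathcal Gz\|_1\le(1+\eta)\sqrt{2/\pi}\,t\|z\|\qquad\text{for all }z.$$
With high probability we also have $\|\mathcal G\|=O(\sqrt a)$, and all entries of $\mathcal G$ are $O(\sqrt{\log a})$. Sampling to $O(\log a)$ bits of precision affects only lower-order terms.

Set
$$T=\frac{\mathcal GQ}{\log a},\qquad C=\begin{pmatrix}0&T^\top\\T&0\end{pmatrix},\qquad\ell=a+t=\Theta(a).$$
The maximum of the quadratic form of $C$ on the cube is $2\max_{y\in\{\pm1\}^a}\|Ty\|_1$. Up to a factor between $1-\eta$ and $1+\eta$, this equals
$$4\sqrt{2/\pi}\;t\sqrt{\operatorname{maxcut}(\Gamma)}\,/\log a.$$
For η small in terms of $g$, the matrix $C$ is therefore a gap matrix with $d=\Theta(\sqrt\ell/\log\ell)$. Its entries are $o(1)$.

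Take $w=\lceil\log^4\ell\rceil$. Then $k=\Theta(\ell\log^4\ell)$ and $L=\Theta(\sqrt\ell\log^3\ell)$, and all entries of $W$ are $o(1)$. Form $H$ by joining each pair $i\ne j$ of positions independently with probability $\gamma+W_{ij}$.

The matrix $\Xi=A-\gamma J-W$ has a bounded diagonal and independent, centered, bounded entries above it. By the scalar and matrix Bernstein inequalities [22], with high probability
$$\|\Xi\|+\|\Xi\mathbf 1\|_\infty=O(\sqrt{k\log k})=o(L).$$
Lemma 6 applies with $\lambda=0$, $M=0$ and $x=x^*$.

In Remark 1 we now have $\log N_0\le a^{1/2+o(1)}$. If the random construction gives a value of $p$ above its stated bound, we stop and answer arbitrarily. A listing algorithm with running time $\exp(O((\log N)^{2-\varepsilon}))$ would thus solve gap cut with bounded error in time $\exp(a^{1-\varepsilon/2+o(1)})$. This contradicts rETH. □

### 4.3 Graphs with excess of order $k^{1/3}$

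Random fluctuations limit the previous construction to excess about $\sqrt k$. To go lower we use a classical generalized quadrangle. Its cyclic quotients are known from work on covers of complete graphs and on equiangular frames [9,11]. We need a subset of its points on which the density is balanced exactly.

**Lemma 7** *Let $\gamma=1/r$, and let $q$ be a prime power with $r\mid q+1$. In time $q^{O(1)}$ one can construct a graph $H_0$ on $k=q^3-q$ vertices whose adjacency matrix satisfies*
$$A_0-\gamma J=\lambda I-M,\qquad\lambda=(1-\gamma)q-\gamma,$$
*where $M\succeq0$, $M\mathbf 1=0$, $M_{xx}\le q$, $\operatorname{rank}M\le rq^2$ and $\|M\|\le q^2+q$.*

*Proof* Equip $\mathbb F_{q^2}^3$ with the Hermitian form $\langle x,y\rangle=\sum_ix_iy_i^q$. Over $\mathbb F_q$, the map $x\mapsto\langle x,x\rangle$ is an elliptic quadratic form in six variables. Its *points* are the nonzero isotropic vectors modulo $\mathbb F_q^*$. Two distinct points are *collinear* if $\operatorname{Tr}\langle x,y\rangle=0$, where the trace is to $\mathbb F_q$.

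The collinearity graph is strongly regular. It has $(q+1)(q^3+1)$ vertices, degree $q(q^2+1)$, and other eigenvalues $q-1$ and $-q^2-1$ [6]. If $A^*$ is its adjacency matrix, it follows that
$$K=(q-1)I-A^*+\frac{J}{q+1}$$
is $q^2+q$ times an orthogonal projection. The indicator of any clique of size $q+1$ makes the quadratic form of $K$ vanish, so it lies in $\ker K$.

The cyclic group $\mathbb F_{q^2}^*/\mathbb F_q^*$, of order $q+1$, acts freely on the points and preserves collinearity. Each orbit is a clique. For $x,y$ in different orbits we have $\langle x,y\rangle\ne0$, because the Hermitian form has no totally isotropic subspace of dimension two. The kernel of the trace is one-dimensional, so $x$ is collinear with exactly one point in the orbit of $y$.

Let $Z$ be the subgroup of index $r$, and put $K'_{xy}=\sum_{z\in Z}K_{x,zy}$. Averaging over $Z$ is an orthogonal projection that commutes with $K$. Hence $K'$ is $|Z|(q^2+q)$ times an orthogonal projection, and $\ker K\subseteq\ker K'$.

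The entries of $K'$ between different orbits are γ or $\gamma-1$. Its diagonal entries equal $q-|Z|+\gamma=(1-\gamma)q$. Taking the trace shows that its rank is $(r-1)(q^2-q+1)$. Moreover, $K'$ is constant on each pair of $Z$-orbits. So its restriction to any set of points in distinct orbits has norm at most $q^2+q$.

It remains to choose such a set that is a disjoint union of cliques of size $q+1$. The subspace $\{x_1=0\}$ contains $q^2-q$ non-isotropic one-dimensional $\mathbb F_{q^2}$-subspaces. Choose a generator $v$ of each with $\langle v,v\rangle=-1$. For $z\ne1$ with $z^{q+1}=1$, the vectors $e_1+v$ and $ze_1+v$ are isotropic and independent over $\mathbb F_{q^2}$. Rescale the second so that they are collinear. Their $\mathbb F_q$-span gives $q+1$ pairwise collinear points in distinct orbits.

For different choices of $v$, the $\mathbb F_{q^2}$-spans of $\{e_1,v\}$ meet only in the span of the non-isotropic vector $e_1$. We therefore obtain $(q^2-q)(q+1)=k$ points in distinct orbits, and their indicator lies in $\ker K'$. Let $M$ be the restriction of $K'$ to these points, and join distinct $x,y$ when $M_{xy}=\gamma-1$. □

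*Remark 2* The whole vertex set of $H_0$ has the largest excess, namely λ. By (1) and Lemma 2, $\log\nu_\gamma(H_0^+)=O(k^{1/3}\log k)$. Thus the exponent $1/3$ in Theorem 2 is sharp for $\gamma=1/r$, $r\ge3$.

For a random half of the vertices, $x^\top Mx$ has mean of order $kq$, which is far too large for Lemma 6. Because $M$ has low rank, a small modification removes nearly all of this loss. The proof combines a standard determinant potential argument with rounding in the manner of Beck and Fiala [4].

**Lemma 8** *Let $M$ be as in Lemma 7, with $q\to\infty$, and let $x^*$ be the indicator of a uniformly random set of $k/2$ vertices. With high probability, some $x\in\{0,1\}^k$ differs from $x^*$ in $o(k)$ coordinates and satisfies $x^\top Mx=O(k\log^3k)$.*

*Proof* Couple $2x^*-\mathbf 1$ with a uniform vector $\xi\in\{\pm1\}^k$, by flipping randomly chosen majority signs of ξ. With high probability they differ in $o(k)$ coordinates. Write $M$ as the Gram matrix of vectors $u_i\in\mathbb R^D$, where $D=O(q^2)$ and $\|u_i\|^2\le q$.

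For $R\subseteq\{1,\dots,k\}$, let $K_R=I+\sum_{i\in R}u_iu_i^\top$. Put $\tau=(\log k)^{-3/2}$. Starting from the full set, repeatedly delete an index $i$ with $u_i^\top K_R^{-1}u_i>\tau$. Each deletion multiplies $\det K_R$ by at most $1-\tau$. The determinant always lies between 1 and $(1+kq)^D$, so there are $O(D\log^{5/2}k)$ deletions. Fix the final set $R$, which does not depend on ξ.

Let $f=\sum_{i\in R}\xi_iu_i$. Put $z_i=u_i^\top K_R^{-1}f$ for $i\in R$, and $z_i=0$ otherwise. For $i\in R$, the number $z_i$ is a linear combination of independent signs whose squared coefficients sum to
$$u_i^\top K_R^{-1}(K_R-I)K_R^{-1}u_i\le\tau.$$
By Hoeffding's inequality, with high probability $\|z\|_\infty\le\eta$, where $\eta=O(\sqrt{\tau\log k})=o(1)$. Furthermore,
$$\sum_i(\xi_i-z_i)u_i=\sum_{i\notin R}\xi_iu_i+K_R^{-1}f.$$
This vector has expected squared norm at most $q(k-|R|)+D=O(k\log^{5/2}k)$. By Markov's inequality, its squared norm is at most $k\log^3k$ with high probability.

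On these events, $y=(\xi-z)/(1+\eta)$ lies in $[-1,1]^k$ and satisfies
$$y^\top My\le k\log^3k,\qquad\xi^\top y=(1-o(1))k.$$
Consider the polytope of points of the cube that share with $y$ the values of $\sum y_iu_i$ and $\xi^\top y$. It has a vertex with at most $D+1$ coordinates different from $\pm1$. Round these to $\pm1$ independently and without bias. This adds at most $q(D+1)=O(k)$ to the expected value of the quadratic form, and changes the inner product with ξ by at most $2(D+1)$.

Some resulting sign vector $\xi'$ therefore differs from ξ in $o(k)$ coordinates and has $\xi'^\top M\xi'=O(k\log^3k)$. Take $x=(\mathbf 1+\xi')/2$ and use $M\mathbf 1=0$. □

### 4.4 Exponent 3 for $\gamma=1/r$

*Proof of the second assertion of Theorem 1(iii)* Fix a prime $p_0>3$ with $p_0\equiv-1\pmod r$, and let $q$ range over large odd powers of $p_0$. Let $w$ be the least power of $p_0$ that is at least $\log^4q$. Then $w\mid q$ and $6\mid q^2-1$, so $\ell=(q^3-q)/(6w)$ is an integer. Choose the least such $q$ with $\ell\ge a$. Then $\ell=\Theta(a)$ and $q=a^{1/3+o(1)}$.

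Add isolated vertices to Γ until it has $\ell$ vertices, and let $C$ be $-\gamma/2$ times its adjacency matrix. A sign vector $y$ with cut size $c(y)$ satisfies
$$y^\top Cy=\gamma\big(2c(y)-|E(\Gamma)|\big).$$
The form is multilinear, so its maximum on the cube is attained at a sign vector. Hence $C$ is a gap matrix with $d=\Delta$, and $L=\Delta w$.

Identify the $k$ positions with the vertices of $H_0$ by a uniformly random bijection. Call a pair of positions *active* if they lie in cells indexed by adjacent vertices of Γ. Choose $\pi_0=\Theta(w/k)$ so that $|W_{ij}|\le\gamma\pi_0$ on all other pairs. Put $\pi_{ij}=1$ for active pairs and $\pi_{ij}=\pi_0$ otherwise.

Obtain $H$ from $H_0$ by resampling each pair independently with probability $\pi_{ij}$. A resampled pair becomes an edge with probability $\gamma+W_{ij}/\pi_{ij}$, which lies in $[0,1]$.

Write $B=A_0-\gamma J$, and let $B_{\rm act}$ retain only the entries of $B$ on active pairs. With expectation taken conditionally on the bijection, the error matrix in Lemma 6 is
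$$\Xi=(A-\mathbb EA)-\pi_0B-(1-\pi_0)B_{\rm act}+D_0,$$
where $D_0$ is diagonal with entries $O(w/k)$. We show that, with high probability, each of the first three terms has norm and row sums $o(w)$.

For $A-\mathbb EA$, the variances in each row sum to at most $\sum_j\pi_{ij}=O(w)$. The Bernstein inequalities give the bound $O(\sqrt{w\log k}+\log k)=o(w)$.

For $\pi_0B$, use $\|B\|=O(q^2)$ and $B\mathbf 1=\lambda\mathbf 1$.

The matrix $B_{\rm act}$ has at most $2\Delta$ nonzero $w\times w$ blocks in each block row, so it suffices to bound every such block $Y$. Its rows and columns are indexed by a uniform sample of $2w$ distinct vertices. Since $w^2=o(k)$, we may sample them independently instead, at the cost of a factor 2 in failure probabilities.

By Hoeffding's inequality, a given row sum of $Y$ is $w\lambda/k+O(\sqrt{w\log k})=o(w)$, except with probability $k^{-3}$. For the norm, consider $f=w^{-4}\operatorname{tr}((YY^\top)^2)$. Its mean is at most
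$$\frac{\operatorname{tr}B^4}{k^4}+O(1/w)\le\frac{\|B\|^2}{k^2}+O(1/w)=o(1).$$
Changing one sampled vertex changes $f$ by $O(1/w)$. By the bounded differences inequality [12], we have $f\le o(1)+O(\sqrt{(\log k)/w})=o(1)$, except with probability $k^{-3}$. Thus $\|Y\|\le wf^{1/4}=o(w)$. A union bound over the $O(k)$ rows and blocks completes the estimate of Ξ.

We also have $(\lambda+L)^2=O(q^2)=o(Lk)$, so Lemma 6 applies with high probability, with $p=O(q)$. In the YES case, fix $x^*$ before the bijection is drawn. On $V(H_0)$ it is then the indicator of a uniformly random half. Lemma 8 supplies the vector required in Lemma 6(b), because $k\log^3k=o(Lk)$. The reduction does not need to compute this vector.

In Remark 1 we now have $\log N_0=O(q\log q)=a^{1/3+o(1)}$. As in Sect. 4.2, a listing algorithm with running time $\exp(O((\log N)^{3-\varepsilon}))$ would solve gap cut with bounded error in time $\exp(a^{1-\varepsilon/3+o(1)})$. This contradicts rETH. □

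## 5 Concluding remarks

Theorem 1 describes what worst-case guarantees are possible for the listing problem proposed in [25]. Under rETH, no method, whether based on integer programming or not, lists even half of the maximal γ-quasi-cliques of every sparse graph in time polynomial in $N$. Unless NP has quasi-polynomial algorithms, quasi-polynomial time is attainable on sparse graphs exactly when γ is not a Turán density.

Several questions remain. Under rETH, the optimal exponent lies between 2 and 3 when $\gamma<1/2$ is not of the form $1/r$, and between 2 and 4 for non-Turán $\gamma>1/2$. We have not determined it in these cases. Our sparse hard instances consist of a dense core and isolated vertices, so they do not settle the problem of listing only connected quasi-cliques. The lower bounds also concern inclusion-maximal sets, rather than sets that merely admit no one-vertex extension. Finally, it would be interesting to extend the classification to the general $f(\cdot)$-dense subgraphs of [25].
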